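# Well-posedness of orthogonal tensor product approximations in infinitely many variables

Claude

*Autonomous unpublished manuscript*

**Abstract** In a tensor product of finitely many Hilbert spaces, every tensor has a best approximation by at most $r$ mutually orthogonal tensor products. We ask whether this remains true in von Neumann's incomplete tensor product of countably many separable Hilbert spaces, real or complex, of dimensions $d_n\ge2$. It remains true for all $r$ if and only if $\sup_n d_n=\infty$ or $d_n=2$ for all but finitely many $n$. In every other case, with $d=\max_n d_n$, best approximations always exist for $r\le\max(4,d)$, whereas for each $r\ge C_0d$ some tensor has none. Here $C_0$ is an absolute constant. The obstruction comes from Lovász's orthonormal representation of the pentagon. Best strong orthogonal approximations, best Tucker format approximations and best canonical approximations with bounded coefficients exist for all choices of the dimensions.

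**Mathematics Subject Classification (2020)** 15A69 · 41A50 · 41A65 · 46M05

## 1 Introduction

A tensor of order three or more need not have a best approximation of prescribed canonical rank [12]. A standard remedy is to require the rank-one terms to be mutually orthogonal [8]. Uschmajew [14] proved that this gives a well-posed problem, meaning that a solution exists for every target, even when the factors are Hilbert spaces of infinite dimension. Later, Falcó and Hackbusch [6] obtained existence theorems for subspace-based formats in Banach spaces, and Zeng [17] studied the orthogonal rank and its lower semicontinuity in finite dimension.

In these works the number of factors is finite. But a tensor space can also be infinite-dimensional because it has infinitely many factors. This is the setting of spin chains and of equations with countably many parameters [1,5]. Does orthogonality still guarantee a best approximation there? We have not found this question in the literature.

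The answer depends on the dimensions of the factors, and not monotonically. Suppose that they all equal $d$. Then best approximations of every orthogonal rank exist if $d=2$ and if $d=\infty$, but for no $d$ in between. For $3\le d<\infty$, the first rank at which existence fails is larger than $d$ and at most $C_0d$. We prove the corresponding classification for arbitrary sequences of dimensions. The other formats treated in [14] remain well-posed, as far as they make sense in infinite order.

The reason is as follows. Two tensor products are orthogonal when their directions in some factor are orthogonal. Along a minimizing sequence this factor may move to infinity, where the target hardly depends on it. If one factor is large enough, the convex maximization theorem of [14] lets us move the lost relations into it. If the distant factors are two-dimensional, the lost relations form bipartite graphs, and it is at least as good to discard some terms. A three-dimensional factor, however, can carry a pentagon of relations. It then retains the weight $\sqrt5$ from five terms of weight one, while discarding terms retains only $2$.

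This gap is due to Lovász [9]. In quantum theory it is known as a test of contextuality [3,7], and the absence of such gaps for product vectors with two-dimensional factors was shown by Wright and Kunjwal [16]. Our main task is to construct a target for which the pentagon beats every other arrangement, and for which every actual factor is a slightly worse place for it than a factor at infinity.

Section 2 collects the tools, and Section 3 applies them. The constant $C_0$ in our proof is very large, and we do not determine the exact rank at which existence first fails.

## 2 Maximization under prescribed orthogonality relations

### 2.1 Prescribed Gram matrices

All Hilbert spaces are separable and defined over $\mathbb F=\mathbb R$ or $\mathbb C$. Inner products are linear in the first argument. For $\phi\in\mathscr K^r$ we write $G(\phi)=[\langle\phi_k,\phi_l\rangle]$ for the Gram matrix. The Loewner order is denoted by $\preceq$ and the Hadamard product by $\circ$.

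We use the following result [14, Theorem 2.9]: *if $q\le\dim\mathscr K$, a convex and weakly sequentially continuous functional on $\mathscr K^q$ attains its maximum over $\{\xi\mid G(\xi)\preceq I\}$ at a point with $G(\xi)=I$.*

**Lemma 2.1** *Let $\psi,v\in\mathscr K^r$, and let $\Gamma\in\mathbb F^{r,r}$ satisfy $G(\psi)\preceq\Gamma$ and $\operatorname{rank}\Gamma\le\dim\mathscr K$. Then there is a $\phi\in\mathscr K^r$ with*

$$G(\phi)=\Gamma,\qquad \sum_k|\langle\phi_k,v_k\rangle|^2\ge\sum_k|\langle\psi_k,v_k\rangle|^2 .$$

*Proof* Write $\Gamma=AA^*$ with $A\in\mathbb F^{r,q}$ of rank $q$, and let $A^+$ be a left inverse of $A$. Matrices act on tuples of vectors, with $G(A\xi)=AG(\xi)A^*$. For $\xi=A^+\psi$ we have $G(\xi)\preceq I$ and

$$G(\psi-A\xi)\preceq(I-AA^+)\Gamma(I-AA^+)^*=0 .$$

Hence $\psi=A\xi$. Apply the cited result to $\xi\mapsto\sum_k|\langle(A\xi)_k,v_k\rangle|^2$. If $\xi'$ is a maximizer with $G(\xi')=I$, then $\phi=A\xi'$ has the required properties. □

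### 2.2 Perfect graphs

We need one property of perfect graphs [4]: *a nonnegative function on the vertices whose sum over every clique is at most $1$ is a convex combination of indicator functions of independent sets.* Bipartite graphs, complete multipartite graphs and all graphs with at most four vertices are perfect. The next lemma is a product version of an observation in [3]. For two-dimensional spaces, compare [16].

**Lemma 2.2** *For each $n$ in a finite set $Z$, let $e_n,x_1^n,\dots,x_r^n$ be unit vectors in a Hilbert space. Let $\mathscr G_n$ be a perfect graph on $\{1,\dots,r\}$ such that $x_k^n\perp x_l^n$ for all its edges $kl$. Then for any $w_1,\dots,w_r\ge0$ there is a set $S$, independent in every $\mathscr G_n$, with*

$$\sum_{k=1}^r w_k\prod_{n\in Z}|\langle x_k^n,e_n\rangle|^2\le\sum_{k\in S}w_k .$$

*Proof* By Bessel's inequality, the numbers $|\langle x_k^n,e_n\rangle|^2$ sum to at most $1$ over each clique of $\mathscr G_n$. So there is a random independent set $S_n$ of $\mathscr G_n$ that contains $k$ with probability $|\langle x_k^n,e_n\rangle|^2$. Choose the $S_n$ stochastically independently. The left side is then the expected weight of $\bigcap_nS_n$. □

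### 2.3 The pentagon

The smallest imperfect graph is the pentagon. Lovász's vectors [9]

$$u_k=\Bigl(5^{-1/4},\ \sqrt{1-5^{-1/2}}\,\cos\tfrac{4\pi k}5,\ \sqrt{1-5^{-1/2}}\,\sin\tfrac{4\pi k}5\Bigr),\qquad k\in\mathbb Z_5, \tag{2.1}$$

are unit vectors with $u_k\perp u_{k+1}$. For $e=(1,0,0)$ they satisfy $\sum_k\langle u_k,e\rangle^2=\sqrt5$.

Part (i) of the next lemma is Lovász's bound together with a form of its stability, for which see [2]. The dimension count in part (ii) concerns the projective packing number [11] of the pentagon. We include short proofs of the versions we need.

**Lemma 2.3** *Let $P_k$, $k\in\mathbb Z_5$, be orthogonal projections on $\mathscr K$ with $P_kP_{k+1}=0$.*

*(i) Let $e$ be a unit vector, $p_k=\|P_ke\|^2$ and $\Delta=\sqrt5-\sum_kp_k$. Then $\Delta\ge0$ and $p_k=1/\sqrt5+O(\sqrt\Delta)$, with an absolute constant. If some $P_k$ vanishes, then $\sum_kp_k\le2$.*

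*(ii) Let $\dim\mathscr K<\infty$, and let $\rho\succeq0$ have trace $1$ and smallest eigenvalue $\rho_{\min}$. Then*

$$\sum_k\operatorname{tr}(P_k\rho)\le\sqrt5-(\sqrt5-2)\,\rho_{\min}\dim\mathscr K .$$

*Proof* We may assume $\mathbb F=\mathbb C$.

(i) The last assertion follows from $p_k+p_{k+1}\le1$. For the others, expand $z_k=P_ke=\sum_{j\in\mathbb Z_5}\omega^{jk}a_j$ with $\omega=\exp(2\pi\mathrm i/5)$, and let $p$ be the mean of the $p_k$. From $\|z_k\|^2=\langle z_k,e\rangle=p_k$ and $z_k\perp z_{k+1}$ we obtain

$$\sum_j\|a_j\|^2=p,\qquad\sum_j\cos(2\pi j/5)\|a_j\|^2=0,\qquad\langle a_0,e\rangle=p .$$

Divide the second identity by $\cos(\pi/5)$ and add it to the first. Since $1+1/\cos(\pi/5)=\sqrt5$, this gives

$$\sqrt5\,\|a_0-pe\|^2+\|a_1\|^2+\|a_{-1}\|^2\le p-\sqrt5p^2=p\Delta/\sqrt5 .$$

Hence $\Delta\ge0$ and $z_k=e/\sqrt5+\zeta_k+O(\sqrt\Delta)$, where $\zeta_k=\omega^{2k}a_2+\omega^{-2k}a_{-2}$. With $t_k=\operatorname{Re}\langle\zeta_k,e\rangle$, the two expressions for $p_k$ become

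$$p_k=\tfrac1{\sqrt5}+t_k+O(\sqrt\Delta)=\tfrac15+\tfrac2{\sqrt5}t_k+\|\zeta_k\|^2+O(\sqrt\Delta).$$

The sequence $t_k$ contains only the frequencies $\pm2$, and $\|\zeta_k\|^2$ contains only $0,\pm1$. Comparing the frequencies $\pm2$ shows that $t_k=O(\sqrt\Delta)$.

(ii) Let $X_k$ be the range of $P_k$. The five spaces $Y_k=X_{k-1}\cap X_{k+1}$ are mutually orthogonal. Since $X_{k\pm1}\subseteq X_k^\perp$,

$$\dim Y_k\ge\dim X_{k-1}+\dim X_k+\dim X_{k+1}-\dim\mathscr K .$$

Summation gives $\sum_k\dim X_k\le2\dim\mathscr K$. Write $\rho=\rho_{\min}I+\rho'$. Use this bound for the first summand, and use (i) for the eigenvectors of $\rho'\succeq0$. □

## 3 Application to tensors of infinite order

### 3.1 Infinite tensor products and orthogonal rank

Fix Hilbert spaces $\mathscr H_1,\mathscr H_2,\dots$ of dimensions $d_n\in\{2,3,\dots,\infty\}$ and unit vectors $e_n\in\mathscr H_n$. We call the index $n$ a *mode*. Identify $g\in\bigotimes_{n\le N}\mathscr H_n$ with $g\otimes e_{N+1}$. The completion $\mathscr H$ of the union of these spaces is the *incomplete tensor product* of von Neumann [10].

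A sequence $\phi=(\phi^n)$ with $\phi^n\in\mathscr H_n$ is *admissible* if $\|\phi^n\|\le1$ and $\sum_n|1-\langle\phi^n,e_n\rangle|<\infty$. In this case $\phi^1\otimes\dots\otimes\phi^N$ converges to an element $T(\phi)\in\mathscr H$, whose *directions* are the $\phi^n$. For two admissible sequences,

$$\langle T(\phi),T(\psi)\rangle=\prod_n\langle\phi^n,\psi^n\rangle .$$

The product converges absolutely, so it vanishes only if one of its factors does. We call $T(\phi)$ a *unit product* if all $\|\phi^n\|=1$. After multiplying it by a scalar of modulus one, we may assume $\langle\phi^n,e_n\rangle\ge0$ for all $n$.

As in [8,14], $\operatorname{rank}_\perp g\le r$ means that $g$ is a linear combination of at most $r$ mutually orthogonal unit products. Given $f\in\mathscr H$, we study the problem

$$\|f-g\|=\min,\qquad\operatorname{rank}_\perp g\le r. \tag{3.1}$$

By orthogonal projection it is equivalent to

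$$F(\mathscr T)=\sum_{T\in\mathscr T}|\langle f,T\rangle|^2=\max, \tag{3.2}$$

where $\mathscr T$ ranges over orthonormal families of at most $r$ unit products.

For the *strong orthogonal* rank one requires in addition that, in each mode, any two directions are parallel or orthogonal. Complete orthogonality has no counterpart here, because two unit products can be orthogonal in only finitely many modes.

### 3.2 Example: $L^2$ spaces

Let $\Omega$ be a probability space with separable $L^2(\Omega)$, and take $\mathscr H_n=L^2(\Omega)$ and $e_n=1$. Then $\mathscr H=L^2(\Omega^{\mathbb N})$, and $T(\phi)$ is the function $\prod_n\phi^n(x_n)$. Our results show that (3.1) is always solvable for functions of infinitely many coin tosses, and for functions of infinitely many uniform variables on an interval. For functions of infinitely many throws of a die it can be unsolvable.

### 3.3 Weak limits of tensor products

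**Lemma 3.1** *Let $T(\phi_\nu)$, $\nu\in\mathbb N$, be unit products with $\langle\phi_\nu^n,e_n\rangle\ge0$. Along a subsequence, all weak limits $\phi_\nu^n\rightharpoonup\psi^n$ and all limits*

$$c^{(N)}=\lim_\nu\prod_{n>N}\langle\phi_\nu^n,e_n\rangle$$

*exist. The numbers $c^{(N)}$ increase to some $c\in[0,1]$. If $c=0$, then $T(\phi_\nu)\rightharpoonup0$. If $c>0$, then $\psi$ is admissible and $T(\phi_\nu)\rightharpoonup cT(\psi)$.*

*Proof* A diagonal argument gives the subsequence. We have $c^{(N)}=\langle\psi^{N+1},e_{N+1}\rangle c^{(N+1)}$. Thus the $c^{(N)}$ increase, and

$$c^{(N)}=c\prod_{n>N}\langle\psi^n,e_n\rangle .$$

If $c>0$, this product is positive for large $N$, so $\psi$ is admissible. For $h=h^1\otimes\dots\otimes h^N$ we have

$$\langle T(\phi_\nu),h\rangle\to c^{(N)}\prod_{n\le N}\langle\psi^n,h^n\rangle .$$

Such $h$ span a dense subspace, which proves the weak convergence in both cases. □

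It follows that the set of sums $\sum_{k=1}^r\alpha_kT_k$ with unit products $T_k$ and $|\alpha_k|\le C$ is weakly sequentially compact.

The Tucker format is defined by rank bounds $r_n\in\mathbb N$ on the matricizations that separate mode $n$ from all other modes. These bounds say that certain minors vanish, and minors are weakly continuous. So the format is weakly closed, as in finite order [6]. Weak lower semicontinuity of the norm now gives the following.

**Corollary 3.2 (Bounded Coefficients and Tucker Format)** *Every $f\in\mathscr H$ has a best canonical rank-$r$ approximation with coefficients bounded by $C$, for all $r\in\mathbb N$ and $C>0$. It also has a best Tucker format approximation for every sequence $(r_n)$.*

### 3.4 Existence of best orthogonal approximations

Let $\sigma$ be the supremum in (3.2). We may assume $\sigma>0$. Take a maximizing sequence of families of equal size, and apply Lemma 3.1 to each term. Terms with weak limit zero can be discarded. We are left with

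$$T(\phi_{k,\nu})\rightharpoonup c_kT(\psi_k)\ne0\quad(k=1,\dots,q),\qquad\sigma=\sum_kc_k^2|\langle f,T(\psi_k)\rangle|^2,$$

where $q\le r$. We pass to further subsequences without comment.

For each $n$, the Gram matrices $G(\phi_{1,\nu}^n,\dots,\phi_{q,\nu}^n)$ converge to a matrix $\Gamma^n$. It has unit diagonal and rank at most $d_n$. Weak lower semicontinuity gives $G(\psi^n)\preceq\Gamma^n$.

For each pair $k\ne l$ and each $\nu$, select a mode in which the two terms are orthogonal. As a function of $\nu$, this mode may be assumed either to be constant or to tend to infinity. Let $\mathscr G$ be the graph formed by the pairs of the second kind, and let $Z_\nu$ be the set of their selected modes. Put

$$x_{k,\nu}=\bigotimes_{n\in Z_\nu}\phi_{k,\nu}^n,\qquad a_{k,\nu}=\prod_{n\in Z_\nu}\langle\phi_{k,\nu}^n,e_n\rangle,$$

with empty products equal to $1$. We may assume $G(x_\nu)\to X$ and $a_{k,\nu}\to a_k$. The matrix $X$ has unit diagonal and vanishes on the edges of $\mathscr G$. Projection onto $\bigotimes_{n\in Z_\nu}e_n$ shows that $aa^{\mathsf T}\preceq X$. Since the modes in $Z_\nu$ tend to infinity, $a_k\ge c_k$.

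We first restore the relations that stay in a fixed mode. Let $M$ be the set of modes $n$ for which $\Gamma^n$ has a zero entry. If $\Gamma_{kl}^n=0$, then $\langle\psi_k^n,e_n\rangle^2+\langle\psi_l^n,e_n\rangle^2\le1$. Both summands tend to $1$ as $n\to\infty$, so $M$ is finite.

Normalize all $\psi_k^n$ with $n\notin M$. This preserves admissibility and multiplies each $T(\psi_k)$ by a number at least $1$. Then apply Lemma 2.1 with $\Gamma=\Gamma^n$ in the modes $n\in M$, one after another, keeping the other directions fixed. We obtain unit products $T_k=T(\chi_k)$ such that

$$\sigma\le\sum_ka_k^2|\langle f,T_k\rangle|^2,\qquad T_k\perp T_l\ \text{ if $k\ne l$ and $kl$ is not an edge of }\mathscr G. \tag{3.3}$$

It remains to deal with the edges of $\mathscr G$.

Suppose first that $d_n\ge r$ for some $n$. By the Schur product theorem,

$$G(a_1\chi_1^n,\dots,a_q\chi_q^n)=(aa^{\mathsf T})\circ G(\chi^n)\preceq X\circ G(\chi^n).$$

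Apply Lemma 2.1 in mode $n$ to these vectors, with $\Gamma=X\circ G(\chi^n)$. The new directions are unit vectors. They keep all orthogonality relations of the $\chi_k^n$ and acquire those of $\mathscr G$. The resulting family is orthonormal and has value at least $\sigma$, so it solves (3.2).

Suppose next that, for large $\nu$, the orthogonality graph of the directions in each mode of $Z_\nu$ is perfect. This holds if $r\le4$. It also holds if $d_n=2$ for all large $n$, because a line in $\mathbb F^2$ is orthogonal to exactly one other line, which makes the graphs bipartite. Apply Lemma 2.2 with $w_k=|\langle f,T_k\rangle|^2$ and let $\nu\to\infty$. This gives an independent set $S$ of $\mathscr G$ with

$$\sigma\le\sum_ka_k^2w_k\le\sum_{k\in S}w_k .$$

By (3.3), the family $\{T_k\mid k\in S\}$ solves (3.2). We have proved the following.

**Theorem 3.3 (Orthogonal Approximation: Existence)** *Problem (3.1) has a solution for every $f\in\mathscr H$ if $r\le\max(4,\sup_nd_n)$, or if $d_n=2$ for all but finitely many $n$.*

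The second argument also applies to a maximizing sequence for the strong orthogonal problem, whose orthogonality graphs are complete multipartite. In the modes of $M$, all entries of $\Gamma^n$ then have modulus $0$ or $1$. In any other mode the directions are parallel for large $\nu$, and so are their weak limits. Hence the family $\{T_k\mid k\in S\}$ is strongly orthogonal.

**Corollary 3.4 (Strong Orthogonal Approximation)** *For every choice of the dimensions $d_n$ and every $r\in\mathbb N$, each $f\in\mathscr H$ has a best strong orthogonal rank-$r$ approximation.*

### 3.5 Ill-posedness in the remaining cases

Up to a constant factor in the rank, Theorem 3.3 cannot be improved.

**Theorem 3.5 (Orthogonal Approximation: Non-Existence)** *There is an absolute constant $C_0$ with the following property. Suppose that $d=\sup_nd_n<\infty$ and that $d_n\ge3$ for infinitely many $n$. Then for every integer $r\ge C_0d$ there is an $f\in\mathscr H$ for which (3.1) has no solution.*

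**Corollary 3.6** *Problem (3.1) has a solution for all $f\in\mathscr H$ and all $r\in\mathbb N$ if and only if $\sup_nd_n=\infty$ or $d_n=2$ for all but finitely many $n$.*

The rest of the paper proves Theorem 3.5. We identify $\mathscr H_n$ with $\mathbb F^{d_n}$ so that $e_n$ is the first standard basis vector $e$. The second is denoted by $e'$. Our target and our maximizing sequence will be real, so it suffices to treat $\mathbb F=\mathbb C$. For unit vectors we use the angle $\angle(x,y)=\arccos|\langle x,y\rangle|$, which satisfies the triangle inequality.

Let $\varepsilon>0$ be a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute, and in particular independent of $\varepsilon$. Put

$$\gamma=\frac{\varepsilon^2}{25\sqrt d},\qquad r=5s+t,\quad0\le t\le4 .$$

We choose $C_0$, depending only on $\varepsilon$, so large that the next lemma applies and

$$\varepsilon^2\gamma^2s\ge120. \tag{3.4}$$

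In particular, $1/s\le\varepsilon$ and $r\le6s$.

**Lemma 3.7** *Let $2\le\delta\le d$, and let $s/d$ be sufficiently large in terms of $\varepsilon$. There are points $\eta_1,\dots,\eta_s$ in the unit ball of $\mathbb R^{\delta-1}$ such that the vectors $\ell_a=(1,\varepsilon\eta_a)/\|(1,\varepsilon\eta_a)\|$ satisfy*

$$\#\{a\mid|\langle x,\ell_a\rangle|\le\gamma\}\le\varepsilon s$$

*for every unit vector $x\in\mathbb C^\delta$. In particular, $\frac1s\sum_a\ell_a\ell_a^*\succeq\frac12\gamma^2I$.*

*Proof* For $s$ independent samples and a class of sets of VC dimension $\delta$, the expected maximal difference between empirical and true measure is $O(\sqrt{\delta/s})$ [15, Theorem 8.3.23]. Half-spaces in $\mathbb R^{\delta-1}$ have VC dimension $\delta$. So we can choose the $\eta_a$ such that their empirical measure differs from the uniform measure on the ball by at most $\varepsilon/4$ on every half-space. The one-dimensional marginals of the uniform measure have density at most $\sqrt d$. Hence a slab of width $\varepsilon/(2\sqrt d)$ contains at most $\varepsilon s$ of the points.

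Replacing $x$ by $\mathrm ix$ if necessary, assume that its real part $(x_0,x')$ has norm at least $1/\sqrt2$. We have

$$|\langle x,\ell_a\rangle|\ge|x_0+\varepsilon\langle x',\eta_a\rangle|/\sqrt2 .$$

If $\|x'\|\le1/4$, the right side exceeds $1/4>\gamma$. Otherwise, $|\langle x,\ell_a\rangle|\le\gamma$ confines $\eta_a$ to a slab of width at most $8\sqrt2\gamma/\varepsilon\le\varepsilon/(2\sqrt d)$. □

We fix such points for each dimension $\delta$. In mode $n$ we always use those for $\delta=d_n$.

### 3.6 Construction of the target

We introduce $r$ *labels*: the pairs $(k,a)\in\mathbb Z_5\times\{1,\dots,s\}$, and $t$ *extra* labels. The label $(k,a)$ belongs to *class* $k$. Two labels are *adjacent* if their classes differ by $\pm1$. Extra labels have no class and are adjacent to no label.

Let $L$ be a large integer. For each unordered pair of distinct non-adjacent labels, reserve $L$ modes, using disjoint sets for different pairs. These modes are *special*, and the two labels *own* them. All other modes are *ordinary*. For each label $j$ we define a unit product $\tau_j=T(y_j)$ as follows.

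- In a special mode, the two owners have the directions $(e+e')/\sqrt2$ and $(e-e')/\sqrt2$. Every other label $(k,a)$ has the direction $\ell_a$.
- In an ordinary mode $n$, the label $(k,a)$ has the direction obtained by normalizing $(1,2^{-n}\varepsilon\eta_a)$. By Lemma 3.7 these vectors span $\mathscr H_n$.
- An extra label has the direction $e$ in every mode that it does not own.

Thus $\tau_i\perp\tau_j$ for distinct non-adjacent labels. Also, $\|y_j^n-e\|\le\angle(y_j^n,e)\le\varepsilon$ unless $j$ owns $n$.

The target is a small perturbation of $\sum_j\tau_j$. The perturbation removes, to low order, the influence of the other summands near each $\tau_j$.

**Lemma 3.8** *For sufficiently large $L$ there is a real $f\in\mathscr H$ such that every unit product $T=T(\phi)$ has the following properties.*

*(i) $|\langle f,T\rangle|^2\le\max_j|\langle\tau_j,T\rangle|^2+\varepsilon$.*

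*(ii) If $\beta=\sum_{n\ne m}\tan^2\angle(\phi^n,y_j^n)\le1$ for a label $j$ and a mode $m$, then $|\langle f-\tau_j,T\rangle|\le\varepsilon\beta$.*

*Proof* For $i\ne j$ we can select $L$ modes that are owned by $i$ and not by $j$. In these modes $\angle(y_i^n,y_j^n)\ge\pi/6$. With $\kappa=(1+\cos(\pi/6))/2<1$, it follows that

$$|\langle y_i^n,y_j^n\rangle|\le\kappa,\qquad|\langle x,y_i^n\rangle|\,|\langle x,y_j^n\rangle|\le\kappa\|x\|^2\quad(x\in\mathscr H_n). \tag{3.5}$$

Let $U_j$ be the closed span of the unit products whose directions differ from those of $\tau_j$ in at most two modes. Let $\Pi_j$ be the orthogonal projection onto $U_j$. Define $U_i'$ and $U_j'$ in the same way within the tensor product of the $L$ selected modes. Then $U_j$ lies in the tensor product of $U_j'$ with the remaining modes, and likewise for $i$.

The spaces $U_i'$ and $U_j'$ have orthonormal bases of at most $(Ld)^2$ products, each differing from $y_i$ or $y_j$, respectively, in at most two modes. The inner products between the two bases have modulus at most $\kappa^{L-4}$. Therefore

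$$\|\Pi_i\Pi_j\|\le(Ld)^2\kappa^{L-4}.$$

Let $B:\bigoplus_jU_j\to\mathscr H$ be the summation map. The last estimate shows that $\|B^*B-I\|\to0$ as $L\to\infty$. Set $f=B(B^*B)^{-1}(\tau_j)_j$. This tensor is real and satisfies

$$\Pi_jf=\tau_j\ \text{ for all }j,\qquad f=\sum_j\tau_j+h,\qquad\|h\|\to0\ \text{ as }L\to\infty .$$

By (3.5), all but the largest of the numbers $|\langle\tau_j,T\rangle|$ are at most $\kappa^{L/2}$. This proves (i) for large $L$.

For (ii) we may assume $\beta>0$, since otherwise $T\in U_j$. For $n\ne m$, write $\phi^n$ as a multiple of $y_j^n+\xi_n$ with $\xi_n\perp y_j^n$. Then $\sum_{n\ne m}\|\xi_n\|^2=\beta$. For $z\in\mathbb C$ consider

$$T_z=\phi^m\otimes\bigotimes_{n\ne m}(y_j^n+z\xi_n),$$

where $\phi^m$ stays in mode $m$. Multiplying out gives an orthogonal series. It defines an entire function of $z$ with

$$\|T_z\|^2=\prod_{n\ne m}(1+|z|^2\|\xi_n\|^2)\le\exp(|z|^2\beta).$$

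Moreover, $T=cT_1$ with $|c|\le1$. The coefficients of $z^0$ and $z^1$ lie in $U_j$, so $u(z)=\langle T_z,f-\tau_j\rangle$ satisfies $u(0)=u'(0)=0$.

Since $\langle y_j^n+z\xi_n,y_j^n\rangle=1$, (3.5) gives $|\langle T_z,\tau_i\rangle|\le\kappa^{L-1}\|T_z\|^2$ for $i\ne j$. On the disc $|z|^2\le1/\beta$ we thus have

$$|u(z)|\le2\|h\|+3r\kappa^{L-1}\le\varepsilon$$

for large $L$. The Schwarz lemma yields $|u(1)|\le\varepsilon\beta$. □

We fix $L$ and $f$ as in the lemma and put

$$V=\sqrt5\,s+t .$$

Take an ordinary mode $n$ with $d_n\ge3$. In every $\tau_{(k,a)}$, replace the direction in this mode by the vector $u_k$ from (2.1), and leave the extra terms unchanged. The resulting family $\mathscr T^{(n)}$ is orthonormal. Lemma 3.8 (ii), with $m=n$ and $\beta=0$, gives

$$F(\mathscr T^{(n)})=\sum_{k,a}\langle u_k,y_{(k,a)}^n\rangle^2+t\longrightarrow V \tag{3.6}$$

as $n\to\infty$ through such modes.

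### 3.7 The supremum is not attained

Together with (3.6), the next lemma proves Theorem 3.5. Its proof follows the pattern of the stability method in extremal graph theory [13]. We first determine the approximate structure of a nearly optimal family and then derive an exact bound.

**Lemma 3.9** *Every orthonormal family $\mathscr T$ of at most $r$ unit products satisfies $F(\mathscr T)<V$.*

*Proof* Suppose that $F(\mathscr T)\ge V$. To each $T=T(\phi)\in\mathscr T$ assign a label $j$ that maximizes $|\langle\tau_j,T\rangle|$, and put

$$w(T)=|\langle\tau_j,T\rangle|^2,\qquad\theta_n(T)=\angle(\phi^n,y_j^n),\qquad\beta_m(T)=\sum_{n\ne m}\tan^2\theta_n(T).$$

Since $w(T)=\prod_n\cos^2\theta_n(T)$, we have for every $m$

$$w(T)\le\frac{\cos^2\theta_m(T)}{1+\beta_m(T)}. \tag{3.7}$$

Let $\lambda=1/30$, and call $T$ *heavy* if $w(T)\ge\lambda$. For a heavy term with $\beta_m(T)\le1$, Lemma 3.8 (ii) and (3.7) give

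$$|\langle f,T\rangle|^2\le w(T)+3\varepsilon\beta_m(T)\le\cos^2\theta_m(T)-\beta_m(T)/60. \tag{3.8}$$

All other terms have $w(T)\le1/2$. So by Lemma 3.8 (i), every term satisfies $|\langle f,T\rangle|\le1$.

Let $\mathscr T_j$ be the set of heavy terms with label $j$. Bessel's inequality gives $\sum_{T\in\mathscr T_j}w(T)\le1$, and hence $|\mathscr T_j|\le30$. A heavy term satisfies

$$\sum_n\theta_n(T)^2\le\log30<4,\qquad\theta_n(T)\le\frac\pi2-\frac16\ \text{ for all }n. \tag{3.9}$$

In particular, the set $D(T)=\{n\mid\theta_n(T)\ge1/3\}$ has at most $36$ elements. We use two observations repeatedly.

(A) *If two heavy terms $T,T'$ with equal or adjacent labels are orthogonal in mode $n$, then $n\in D(T)\cup D(T')$.* Indeed, adjacent labels never own the same mode. So the directions of the two labels in mode $n$ form an angle of at most $\pi/4+\varepsilon$, which is less than $\pi/2-2/3$.

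(B) *Let the label of $T=T(\phi)$ own the mode $n$. In each adjacent class, at most $\varepsilon s$ labels have a term $T'$ that is orthogonal to $T$ in mode $n$ and satisfies $\theta_n(T')\le\gamma$.* Indeed, such a label $(k,a)$ has $|\langle\phi^n,\ell_a\rangle|\le\sin\gamma$, and Lemma 3.7 applies.

*Step 1: Owned modes rarely matter.* Choose a tuple $\mathbf j=(j_k)_{k\in\mathbb Z_5}$ at random, with the $j_k$ independent and uniform in class $k$. Let $Z$ be the set of modes in which, for some $k$, a term of $\mathscr T_{j_k}$ is orthogonal to a term of $\mathscr T_{j_{k+1}}$. By (A), $|Z|=O(1)$. Call $\mathbf j$ *regular* if none of its labels owns a mode of $Z$. We claim that this has probability $1-O(\varepsilon)$.

Call a mode $n$ *crowded* if more than $\varepsilon s$ heavy terms have $\theta_n(T)>\gamma$. By (3.9), the number of crowded modes is at most $4r/(\varepsilon s\gamma^2)\le24/(\varepsilon\gamma^2)$. By (3.4), they have at most $\varepsilon s$ owners in total. So with probability $1-O(\varepsilon)$, no $j_k$ owns a crowded mode.

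Suppose that this is the case and that some $j_l$ owns a mode $n\in Z$. By (A), there is a term $T\in\mathscr T_{j_k}$, for some $k$, that has $n\in D(T)$ and is orthogonal in mode $n$ to a term of $\mathscr T_{j_{k\pm1}}$. Given $j_k$, there are $O(1)$ possible pairs $(T,n)$. If $l\ne k$, this leaves $O(1)$ possibilities for $j_l$. If $l=k$, then $n$ is not crowded, and by (B) each pair $(T,n)$ leaves at most $2\varepsilon s$ possibilities for $j_{k\pm1}$. Both events have probability $O(\varepsilon)$, which proves the claim.

*Step 2: Most terms form pentagons in one common mode.* Put

$$w_j=\lambda+\sum_{T\in\mathscr T_j}(w(T)-\lambda)\le1,\qquad W(\mathbf j)=\sum_kw_{j_k}.$$

There are $r$ labels and at most $r$ terms. Hence Lemma 3.8 (i) gives $F(\mathscr T)\le\sum_jw_j+\varepsilon r$, and therefore

$$\mathbb E\,W\ge\sqrt5-6\varepsilon. \tag{3.10}$$

Let $\mathbf j$ be regular. In $\bigotimes_{n\in Z}\mathscr H_n$, let $Q_k$ be the projection onto the span of the vectors $\bigotimes_{n\in Z}\phi^n$ with $T(\phi)\in\mathscr T_{j_k}$. Then $Q_kQ_{k+1}=0$. The terms of $\mathscr T_{j_k}$ are orthonormal and lie in the range of $Q_k\otimes I$, so

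$$\sum_{T\in\mathscr T_{j_k}}w(T)\le\Bigl\|Q_k\bigotimes_{n\in Z}y_{j_k}^n\Bigr\|^2\le\Bigl\|Q_k\bigotimes_{n\in Z}e\Bigr\|^2+O(\varepsilon).$$

Lemma 2.3 (i) now gives two bounds. If some $\mathscr T_{j_k}$ is empty, then $W\le2+5\lambda+O(\varepsilon)$, and we note that $2+5\lambda<\sqrt5$. If none is empty, then

$$W\le\sqrt5-\lambda\Bigl(\sum_k|\mathscr T_{j_k}|-5\Bigr)+O(\varepsilon).$$

There is a third bound. Suppose that each $\mathscr T_{j_k}$ consists of a single term $T_k$, and that no mode carries all five relations $T_k\perp T_{k+1}$. Every proper subgraph of the pentagon is bipartite, so Lemma 2.2 gives $W\le2+O(\varepsilon)$.

In particular, $W\le\sqrt5+O(\varepsilon)$ on regular tuples, while $W\le5$ always. By (3.10), Step 1 and Markov's inequality, with probability $1-O(\sqrt\varepsilon)$ the tuple is regular and has $W\ge\sqrt5-\sqrt\varepsilon$. We call such a tuple *tight*.

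By the three bounds, a tight tuple has $\mathscr T_{j_k}=\{T_k\}$ for all $k$, and one mode $m\in Z$ carries all five relations. Write $T_k=T(\phi_k)$ and $p_k=|\langle\phi_k^m,e\rangle|^2$. Then $\cos^2\theta_m(T_k)=p_k+O(\varepsilon)$, and (3.7) gives

$$\sqrt5-\sqrt\varepsilon+\lambda\sum_k\beta_m(T_k)\le\sum_kp_k+O(\varepsilon).$$

By Lemma 2.3 (i),

$$p_k=\frac1{\sqrt5}+O(\varepsilon^{1/4}),\qquad\beta_m(T_k)=O(\sqrt\varepsilon). \tag{3.11}$$

Hence $D(T_k)=\{m\}$. So the mode of a tight tuple is determined by any one of its labels.

Choose a label of class $0$ conditional on which the tuple is tight with probability $1-O(\sqrt\varepsilon)$. From now on, $m$ denotes the mode that it determines. All but $O(\sqrt\varepsilon)s$ labels of class $1$ occur with it in a tight tuple, and so determine the same mode. Consequently, a random tuple is tight with mode $m$ with probability $1-O(\sqrt\varepsilon)\ge1/2$. We call these tuples *typical*.

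*Step 3: The remaining terms contribute less.* A heavy term whose label is not extra is *good* if $\beta_m(T)\le1/10$, and *bad* otherwise. The terms of a typical tuple are good. A good term has $D(T)\subseteq\{m\}$. So by (A), distinct good terms with equal or adjacent labels are orthogonal in mode $m$.

Let $P_k$ be the projection in $\mathscr H_m$ onto the span of the directions of all good terms of class $k$. Then $P_kP_{k+1}=0$. For a label $j$ of class $k$, put $\pi_j=\|P_ky_j^m\|^2$. Bessel's inequality gives

$$\sum_{T\in\mathscr T_j\text{ good}}\cos^2\theta_m(T)\le\pi_j. \tag{3.12}$$

Let $\mu=0.43$, so that $1/(1.1\sqrt5)<\mu<1/\sqrt5$. By (3.11), we have $\pi_j>\mu$ unless $j$ owns $m$.

Call a mode $n\ne m$ *expensive* if more than $\varepsilon s$ good terms have $\theta_n(T)>\gamma$. If there are $E$ expensive modes, then (3.4) gives

$$\sum_{T\text{ good}}\beta_m(T)\ge E\varepsilon s\gamma^2\ge120E. \tag{3.13}$$

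A label is *exceptional* if it owns $m$ or an expensive mode. Put $\iota=1$ if $m$ is special, and $\iota=0$ otherwise. There are at most $2E+2\iota$ exceptional labels.

We claim that a bad term $T=T(\phi)$ with a non-exceptional label $j$ satisfies $|\langle f,T\rangle|^2<\mu$. Let $k$ be the class of $j$, and consider a typical tuple with terms $T_l$. By (A), $T$ is orthogonal to $T_{k\pm1}$ in a mode $n\in D(T)\cup\{m\}$. If $n\ne m$, there are three possibilities.

- Neither $j$ nor $j_{k\pm1}$ owns $n$. By (3.9) and (3.11), the two directions then form an angle of at most $\pi/2-1/6+O(\varepsilon^{1/4})$. This contradicts their orthogonality.
- The label $j_{k\pm1}$ owns $n$. Since $n\in D(T)$, this happens for $O(1)$ labels.
- The label $j$ owns $n$. Then $n$ is not expensive. Since $T_{k\pm1}$ is good, (B) leaves at most $2\varepsilon s$ possibilities for $j_{k\pm1}$ for each $n\in D(T)$.

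These cases account for tuples of total probability $O(\varepsilon)$. So there is a typical tuple for which $T$ is orthogonal to both $T_{k-1}$ and $T_{k+1}$ in mode $m$. Replace $T_k$ by $T$, and apply Lemma 2.3 (i) to the five directions in this mode. This gives

$$|\langle\phi^m,e\rangle|^2\le\sqrt5-\sum_{l\ne k}p_l=\frac1{\sqrt5}+O(\varepsilon^{1/4}).$$

The label $j$ does not own $m$, and $\beta_m(T)>1/10$. Hence (3.7) and Lemma 3.8 (i) yield

$$|\langle f,T\rangle|^2\le\frac1{1.1\sqrt5}+O(\varepsilon^{1/4})<\mu,$$

as claimed.

*Step 4: The exact bound.* Since $|\mathscr T|\le r$,

$$F(\mathscr T)\le\mu r+\sum_{T\in\mathscr T}\bigl(|\langle f,T\rangle|^2-\mu\bigr).$$

We estimate the contributions to the last sum.

- Terms that are not heavy, and bad terms with non-exceptional labels, contribute at most $0$.
- A bad term with an exceptional label contributes at most $w(T)$. All such terms together contribute at most $2E+2\iota$.
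- The heavy terms of an extra label contribute at most $1-\mu$. For a single term this follows from $|\langle f,T\rangle|\le1$. For $q\ge2$ terms the contribution is at most $1+q(\varepsilon-\mu)\le1-\mu$.
- By (3.8), (3.12) and (3.13), the good terms contribute at most
$$\sum_j\max(\pi_j-\mu,0)-2E\le\sum_j(\pi_j-\mu)+2\iota-2E,$$
where $j$ runs over the $5s$ labels that are not extra.

Adding up, we obtain

$$F(\mathscr T)\le t+\sum_j\pi_j+4\iota. \tag{3.14}$$

Suppose that $m$ is ordinary. The matrix $\rho=\frac1s\sum_ay_{(k,a)}^m(y_{(k,a)}^m)^*$ is positive definite and does not depend on $k$. Lemma 2.3 (ii) gives

$$\sum_j\pi_j=s\sum_k\operatorname{tr}(P_k\rho)<\sqrt5\,s .$$

Suppose that $m$ is special. Replacing the directions of its owners by the corresponding $\ell_a$ changes $\sum_j\pi_j$ by at most $2$. Lemmas 2.3 (ii) and 3.7, together with $d_m\ge2$ and (3.4), give

$$\sum_j\pi_j\le2+\sqrt5\,s-(\sqrt5-2)\gamma^2s<\sqrt5\,s-4 .$$

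In both cases (3.14) yields $F(\mathscr T)<V$, a contradiction. □

This completes the proof of Theorem 3.5. Corollary 3.6 follows from it and Theorem 3.3.

*Remark 3.10* The failure found here differs from that in the basic example of de Silva and Lim [12]. The terms in (3.6) are orthonormal and their coefficients stay bounded. What diverges is the mode that carries the pentagon. Also, for large $L$ the number $\|f\|^2$ is close to $r$, so the infimum $(\|f\|^2-V)^{1/2}$ in (3.1) is positive. The example therefore does not decide whether the set of tensors of orthogonal rank at most $r$ is closed under the hypotheses of Theorem 3.5.
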